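\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,boxedminipage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\disk}{\mathbb{D}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\iqr}{\mathsf{IQR}}
\newcommand{\Sh}{\mathsf{Sh}_{k,B}}
\newcommand{\find}{\mathsf{Find}}
\newcommand{\grid}{\mathsf{Grid}}
\newcommand{\smalleig}{\mathsf{SmallEig}}
\newcommand{\shqr}{\mathsf{ShiftedQR}}
\newcommand{\hH}{\widehat{H}}
\newenvironment{routine}[1]
 {\par\medskip\noindent\begin{boxedminipage}{\textwidth}\centerline{$#1$}\smallskip}
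 {\end{boxedminipage}\par\medskip}

\title{Hessenberg Shifted QR in Finite Arithmetic:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banks, Garza-Vargas and Srivastava proved that their shifting strategy for the Hessenberg QR algorithm converges rapidly in floating point arithmetic, given bounds on the eigenvector condition number and minimum eigenvalue gap of the input and access to an eigenvalue solver for small matrices. We give a short, self-contained proof of this theorem. It follows a single row of the computation, and needs neither forward stability of the QR iterates nor any notion of optimal Ritz values.

Under the same bounds on the input, we also give a different, deterministic choice of shifts that needs no auxiliary solver and uses a number of bits only logarithmic in the parameters of the problem.
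\end{abstract}

\tableofcontents

\section{Introduction}

In \cite{I}, Banks, Garza-Vargas and Srivastava introduced a degree $k$ shifting strategy $\Sh$ that converges rapidly, in exact arithmetic, on Hessenberg matrices with eigenvector condition number at most $B$. One iteration computes the \emph{Ritz values}, which are the eigenvalues of the trailing $k\times k$ corner, and selects one of them, $r$, by binary search. It tries the shift $(z-r)^k$, and if this makes too little progress it tries exceptional shifts from a net around $r$. In \cite{II} the same authors proved that the strategy still works in floating point arithmetic. Two obstacles account for most of the length of that proof.

\begin{enumerate}
\item \emph{Unstable iterates.} Progress is measured by subdiagonal entries, but a computed QR iterate can be far from the exact one \cite{PL}. In \cite{II} the two are compared through perturbation theory for the QR factorization.
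\item \emph{Inexact Ritz values.} The analysis of \cite{I} requires Ritz values that nearly solve a minimization problem, and accurate approximations need not do so. In \cite{II} this is handled by an optimality test and a dichotomy theorem, whose proof interpolates between two polynomials one cluster of roots at a time.
\end{enumerate}

We show that neither the comparison of iterates nor the optimality of Ritz values is needed.

\subsection{Results and Organization}

Write $\kappa_V(H)$ for the least value of $\|V\|\|V^{-1}\|$ over diagonalizations $H=VDV^{-1}$, and $\gap(H)$ for the least distance between two eigenvalues. The proof has four parts.

\paragraph{(i) One row suffices.} By backward stability, the last row of the accumulated unitary factor performs inverse iteration with a small residual. This one relation bounds the computed subdiagonal entries directly (Section~\ref{sec:iqr}).

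\paragraph{(ii) Markov's inequality replaces optimality.} Let $Z$ be a random eigenvalue drawn from the spectral measure of the last coordinate vector, and let $\chi$ be the polynomial whose roots are the Ritz values. With probability $3/4$, $|\chi(Z)|$ is small. Moving the roots slightly multiplies $|\chi(Z)|$ by at most $2^k$, unless $Z$ is very near a root. So either the approximate Ritz values are as useful as the exact ones, or one of them has mass $1/(4k)$ next to it and decouples the matrix at once (Section~\ref{sec:sh}).

\paragraph{(iii) One inequality handles the exceptional shifts.} The pointwise bound \eqref{eq:pointwise} takes the place of the analysis of stagnation in \cite{I}.

\paragraph{(iv) Deflation.} All errors are charged to one perturbation of the input, so the conditioning of the blocks is checked only once (Section~\ref{sec:full}).

\medskip
As in \cite{II}, $\smalleig(M,\beta,\varphi)$ denotes a black box for matrices of size at most $k$. With probability at least $1-\varphi$, it returns a list that can be matched to the eigenvalues of $M$ with errors at most $\beta$. Logarithms are in base $2$, and $k\ge2$ is the smallest power of two such that
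\begin{equation}\label{eq:k}
B^{\frac{8\log k+3}{k-1}}\,(2B^4)^{\frac{2}{k-1}}\le 3 .
\end{equation}
Thus $k=O(\log B\log\log B)$ for large $B$. The following is the main theorem of \cite{II} (Theorem~1.4 there).

\begin{theorem}\label{thm:main}
Let $H$ be an $n\times n$ upper Hessenberg matrix with $n\ge 2$. Suppose we are given $B\ge 2\kappa_V(H)$, $0<\Gamma\le\gap(H)/2$, $\Sigma\ge2\|H\|$ and $\delta,\phi\in(0,1)$, and put $L=\log\frac{nB\Sigma}{\delta\Gamma}$. The strategy $\Sh$ has a randomized floating point implementation $\shqr$ which, with probability at least $1-\phi$, outputs the eigenvalues of a matrix $H'$ with $\|H-H'\|\le\delta\|H\|$, using
\begin{itemize}
\item $O\big(n^3(Lk\log k+k^2)\big)$ arithmetic operations with $O\big(k(L+\log\frac1\phi)\big)$ bits of precision; and
\item $O(nL)$ calls to $\smalleig$ with accuracy $\Omega\big(\frac{\delta\Gamma}{n^{3/2}B}\big)$ and failure tolerance $\Omega\big(\frac{\phi}{nL}\big)$.
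\end{itemize}
\end{theorem}

\begin{remark}[Comparison of statements]
The introduction of \cite{II} suppresses the scale $\Sigma$ inside logarithms. We display it, as the detailed statement in \cite[Section~6.2]{II} does. Our demands on $\smalleig$ are milder than the accuracy $\Omega\big(\frac{\delta^2\Gamma^2}{n^4B^4\Sigma}\big)$ and tolerance $\Omega\big(\frac{\phi}{n^2L}\big)$ required there.
\end{remark}

\begin{remark}[Comparison of implementations]
We keep the Ritz values, the binary search, the Ritz shift and the net of exceptional shifts that make up $\Sh$. The radius and mesh of our net differ from those in \cite{II} by constant factors. The two safeguards that \cite{II} adds for finite arithmetic become simpler. All shifts in an iteration receive the same discrete random offset, and early decoupling is attempted when the net has failed, so there is no optimality test.
\end{remark}

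The proof of Theorem~\ref{thm:main} ends with Section~\ref{sec:full}. If one is free to change the strategy, parts (i) and (iv) give better bounds by a still shorter argument, which we present in Section~\ref{sec:grid}.

\begin{theorem}\label{thm:grid}
Let $H,B,\Gamma,\Sigma,\delta$ and $L$ be as in Theorem~\ref{thm:main}. There is a deterministic shifted QR algorithm that outputs the eigenvalues of a matrix $H'$ with $\|H-H'\|\le\delta\|H\|$, using $O(n^3L\log B)$ arithmetic operations, $O(L)$ bits of precision and no calls to $\smalleig$. Each of its shifts depends on the current iterate, the previous shift and the iteration count.
\end{theorem}

\subsection{Related Work}

The closest work is \cite{I,II}. The strategy, the potential, the spectral measure and the analysis of the binary search come from \cite{I}; our Lemmas~\ref{lem:pot}, \ref{lem:calc} and \ref{lem:find} are versions of lemmas there. Randomly moving the shifts off the spectrum, and decoupling early with a converged Ritz value, are ideas of \cite{II}. We prove everything we use from these papers. The outside results we rely on are the rounding error bound for one Givens rotation and textbook linear algebra, such as the Bauer--Fike theorem.

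\medskip\noindent\emph{Inverse iteration.} The link between QR steps and inverse iteration is classical \cite{Wat82}, as is the monotonicity of residuals for normal matrices used in Section~\ref{sec:grid} \cite{Par,Ips}. Watkins \cite{Wat95} argued informally that forward instability need not slow convergence. Searching a shrinking grid goes back to Weyl's root finder \cite{Weyl}. The nearest precursor of Theorem~\ref{thm:grid} is \cite{III}, which evaluates shrinking nets of shifts by repeated QR steps. There the matrix is held fixed during the search and must be rerandomized after each deflation, which leads to an $O(n^4)$ term in the running time; the precision is squared logarithmic. We update the matrix during the search.

\medskip\noindent\emph{Logarithmic precision.} Colbrook \cite{Col} recently computed Schur forms of arbitrary matrices with logarithmic precision, by randomized spectral divide and conquer. The eigenvector perturbation argument in our Lemma~\ref{lem:deflate} is the one in \cite[Lemma~4.1]{Col}, and the rest of that lemma follows \cite[Section~6]{II}.

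\subsection{Discussion}

It is asked in \cite[Section~1.3]{II} whether shifted QR can be run with $O(\log(n/\delta))$ bits when $B$ and $\Sigma/\Gamma$ are polynomial in $n/\delta$. Theorem~\ref{thm:grid} shows that it can, with different shifts. We do not know whether the same holds for $\Sh$ itself. Our constants are chosen for ease of checking. In particular the net is much larger than necessary, and neither algorithm is proposed for practical use.

\section{Preliminaries}

Norms are Euclidean or operator norms, $\disk(s,\rho)$ is a closed disk, and $e$ is the last coordinate vector of the dimension at hand.

\paragraph{Finite arithmetic.} We use the standard model \cite[Chapter~2]{Hig} with unit roundoff $\mach$ and no overflow or underflow. Square roots count as arithmetic operations, and so does drawing a uniformly random integer that fits in a machine word. The input is given in machine numbers.

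\subsection{The Potential and the Spectral Measure}

Let $H$ be an $m\times m$ Hessenberg matrix with $m>k$. Let $\chi$ be the characteristic polynomial of its trailing $k\times k$ corner $H_{(k)}$, and let $\pi(H)$ be the modulus of the product of its last $k$ subdiagonal entries. The \emph{potential} $\psi(H)$ is the \emph{computed} value of $\pi(H)^{1/k}$, obtained with $O(k)$ multiplications and $\log k$ square roots. Then $\psi(H)^k=(1+O(k\mach))\pi(H)$, and we only use that
\begin{equation}\label{eq:psi}
\pi(H)/1.1\le\psi(H)^k\le1.1\,\pi(H).
\end{equation}

\begin{lemma}\label{lem:pot}
For every monic $p$ of degree $k$ we have $\pi(H)\le\|e^*p(H)\|$, with equality for $p=\chi$.
\end{lemma}

\begin{proof}
The row $e^*H^j$ is supported on the last $j+1$ coordinates, and entry $m-k$ of $e^*H^k$ has modulus $\pi(H)$. So entry $m-k$ of $e^*p(H)$ has modulus $\pi(H)$, and the earlier entries vanish. By induction on $j\le k$, the last $k$ entries of $e^*H^j$ form the last row of $H_{(k)}^j$. Hence the last $k$ entries of $e^*\chi(H)$ vanish by Cayley--Hamilton.
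\end{proof}

Suppose $H=VDV^{-1}$ with $D=\mathrm{diag}(\lambda_i)$ and $\|V\|\|V^{-1}\|\le B$. Let $Z$ take the value $\lambda_i$ with probability $|(e^*V)_i|^2/\|e^*V\|^2$. The symbols $\P$ and $\E$ always refer to $Z$, never to the randomness of the algorithm.

\begin{lemma}\label{lem:calc}
For any function $f$ on $\Spec H$,
\[
B^{-2}\|e^*f(H)\|^2\le\E|f(Z)|^2\le B^2\|e^*f(H)\|^2 .
\]
\end{lemma}

\begin{proof}
The middle term equals $\|e^*f(H)V\|^2/\|e^*V\|^2$, and $\|y\|/\|V^{-1}\|\le\|y^*V\|\le\|V\|\|y\|$ for all $y$.
\end{proof}

\subsection{Parameter Settings}

Round $\Sigma$ up to a power of two and divide the input and $\Gamma$ by it. From now on the input has norm at most $1/2$. Put $K=2B$. Since $B\ge2$, condition \eqref{eq:k} reads $4B^{8\log k+11}\le3^{k-1}$ and gives
\begin{equation}\label{eq:K}
k\ge64,\qquad 4\le K\le B^2,\qquad K^{4\log k+5}\le3^k .
\end{equation}
Our nets are scaled copies of the grid
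\[
\calG=\{(a+b\mathrm{i})/16:\ a,b\in\mathbb{Z},\ |a|,|b|\le96\}.
\]
It has $193^2<\frac34\cdot 2^{16}$ points, lies in $\disk(0,8.5)$, and comes within $\sqrt2/32<0.045$ of every point of $\disk(0,6)$.

The deflation threshold $\omega$ is the largest power of two not exceeding $\delta\Gamma/(8n^{3/2}B)$. Set
\[
\beta=\frac\omega4,\qquad N=\left\lceil\frac{\log(2/\omega)}{\log(6/5)}\right\rceil,\qquad\varphi=\frac{\phi}{3nN},\qquad\eta=\frac{\beta}{16J},
\]
where $J$ is the least power of two that is at least $nk|\calG|/\varphi$. Finally, let $\eps=Cn^{3/2}\mach$, with $C$ a large absolute constant, be the error of one QR step (Lemma~\ref{lem:step}). For Theorem~\ref{thm:main} we choose $\mach$ so that
\begin{equation}\label{eq:prec}
\zeta:=k^2\,12^k\eps\le\frac{\eta^k}{10B}\qquad\text{and}\qquad kN\eps\le\omega .
\end{equation}
Since $N=O(L)$ and $\log(1/\eta)=O(L+\log\frac1\phi)$, this takes $O(k(L+\log\frac1\phi))$ bits. It also ensures \eqref{eq:psi}, and makes the $O(\mach)$ error in forming a shift smaller than $\eta$.

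\section{Implicit QR: Following the Last Row}\label{sec:iqr}

A single QR step with shift $s$ reduces $H-s$ to a triangular matrix $R$ by Givens rotations. It then applies the adjoint rotations to $R$ on the right and adds $s$ back, producing a Hessenberg matrix $\hH$ in $O(n^2)$ operations. All matrices have size at most $n$. The following standard fact is proved in Appendix~\ref{app}.

\begin{lemma}[Backward stability]\label{lem:step}
If $\|H\|\le2$, $|s|\le10$ and $\eps\le1$, there is a unitary $Q$ for which the computed $R$ and $\hH$ satisfy $\|Q^*(H-s)-R\|\le\eps$ and $\|\hH-Q^*HQ\|\le\eps$.
\end{lemma}

For $p(z)=(z-s_1)\cdots(z-s_d)$, given by its roots, $\iqr(H,p)$ performs $d$ such steps in turn. Call the iterates $H=H_0,\dots,H_d=\hH$, and let $t_\ell$ be the last diagonal entry of the $\ell$th triangular factor $R_\ell$. The routine returns $\hH$ and the computed value $t$ of $|t_1\cdots t_d|$. The relative error in $t$ is $O(d\mach)$, which is at most $1/10$ at the precisions we use. For the analysis, let $Q_\ell$ be the unitaries of Lemma~\ref{lem:step}, and put $U_\ell=Q_1\cdots Q_\ell$ and $v_\ell=U_\ell e$, with $v_0=e$.

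\begin{lemma}[The last row]\label{lem:row}
If $\|H\|\le1$, all $|s_\ell|\le10$ and $d\eps\le1$, then for $1\le\ell\le d$,
\[
\|H_\ell-U_\ell^*HU_\ell\|\le\ell\eps\qquad\text{and}\qquad\|v_\ell^*(H-s_\ell)-t_\ell v_{\ell-1}^*\|\le\ell\eps .
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:step} by induction. It shows that $U_\ell^*(H-s_\ell)U_{\ell-1}$ is within $(\ell-1)\eps$ of $Q_\ell^*(H_{\ell-1}-s_\ell)$, hence within $\ell\eps$ of $R_\ell$. Take last rows, using $e^*R_\ell=t_\ell e^*$, and multiply on the right by $U_{\ell-1}^*$.
\end{proof}

The next lemma contains everything we need to know about $\iqr$ in the analysis of $\Sh$.

\begin{lemma}[Guarantees for $\iqr$]\label{lem:iqr}
Assume \eqref{eq:prec}. Let $H$ have size greater than $k$, with $\|H\|\le1$ and $\kappa_V(H)\le B$. Let $p$ be monic of degree $d\le k$, with roots in $\disk(0,10)$ at distance at least $\eta$ from $\Spec H$. Then the output $(\hH,t)$ of $\iqr(H,p)$ satisfies
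\begin{align}
K^{-2}\le t^2\,\E|p(Z)|^{-2}&\le K^2, \label{eq:t}\\
\psi(\hH)^{2k}\,\E|p(Z)|^{-2}&\le K^2\qquad\text{if }d=k. \label{eq:drop}
\end{align}
\end{lemma}

\begin{proof}
Put $T=t_1\cdots t_d$. By Lemma~\ref{lem:row}, $|t_\ell|\le12$ for all $\ell$, and the telescoping sum
\[
v_d^*p(H)-Te^*=\sum_{\ell=1}^d t_{\ell+1}\cdots t_d\,\big(v_\ell^*(H-s_\ell)-t_\ell v_{\ell-1}^*\big)(H-s_{\ell-1})\cdots(H-s_1)
\]
has norm at most $\zeta$. Also $\zeta\|p(H)^{-1}\|\le\zeta B\eta^{-k}\le1/10$. Let $\tau=1/\|e^*p(H)^{-1}\|$, so that $\zeta\le\tau/10$. Multiplying the display by $p(H)^{-1}$ and using $\|v_d\|=1$ gives $0.9\tau\le|T|\le1.1\tau$. Hence $\tau/2\le t\le2\tau$, and \eqref{eq:t} follows from Lemma~\ref{lem:calc} with $f=1/p$.

Now let $d=k$. Exchanging one linear factor at a time gives $\|p(\hH)-U_k^*p(H)U_k\|\le\zeta$. By Lemma~\ref{lem:pot},
\[
\pi(\hH)\le\|e^*p(\hH)\|\le\|v_k^*p(H)\|+\zeta\le|T|+2\zeta\le1.3\tau .
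\]
So $\psi(\hH)^k\le2\tau$, and Lemma~\ref{lem:calc} gives \eqref{eq:drop}.
\end{proof}

\section{Analysis of One Iteration of $\Sh$}\label{sec:sh}

Throughout this section \eqref{eq:prec} holds, and $H$ is a Hessenberg matrix of size greater than $k$ with $\|H\|\le1$ and $\kappa_V(H)\le B$.

\paragraph{Analysis of $\find$.} The binary search of \cite{I} is as follows.

\begin{routine}{\find}
\textbf{Input:} $H$ and a list $\calR$ of $k$ complex numbers.\\
\textbf{Output:} An element $r$ of $\calR$.
\begin{enumerate}
\item \textbf{While} $|\calR|>1$:
\begin{enumerate}
\item Split $\calR$ into halves $\calR_0,\calR_1$, and let $p_b(z)=\prod_{r\in\calR_b}(z-r)^{k/|\calR|}$ for $b=0,1$.
\item Replace $\calR$ by the half $\calR_b$ for which $\iqr(H,p_b)$ returns the smaller $t$.
\end{enumerate}
\item Output the remaining element.
\end{enumerate}
\end{routine}

\begin{lemma}[Guarantees for $\find$]\label{lem:find}
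Let $p$ be the monic polynomial with root list $\calR$. If these roots lie in $\disk(0,10)$ at distance at least $\eta$ from $\Spec H$, then $\find$ uses $O(n^2k\log k)$ operations and its output satisfies
\[
\E|Z-r|^{-k}\ge K^{-4\log k}\,\E|p(Z)|^{-1}.
\]
\end{lemma}

\begin{proof}
Let $F(\calR)=\E\prod_{r\in\calR}|Z-r|^{-k/|\calR|}$. In each round $F(\calR)=\E|p_0(Z)p_1(Z)|^{-1}$ and $F(\calR_b)=\E|p_b(Z)|^{-2}$, so $F(\calR)\le\max_bF(\calR_b)$ by Cauchy--Schwarz. By \eqref{eq:t}, the chosen half attains this maximum up to a factor $K^4$. There are $\log k$ rounds, each with two calls to $\iqr$ of degree $k/2$.
\end{proof}

\paragraph{Analysis of $\Sh$.} Lines 2 and 3 below are the strategy of \cite{I}. The offset in line 1 and all of line 4 are the safeguards for finite arithmetic.

\begin{routine}{\Sh}
\textbf{Input:} $H$ with $\psi(H)>\omega$.\\
\textbf{Output:} A Hessenberg matrix $\hH$.
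\begin{enumerate}
\item $(\tilde r_1,\dots,\tilde r_k)\leftarrow\smalleig(H_{(k)},\beta/2,\varphi)$. Draw $j$ uniformly from $\{1,\dots,J\}$, and let $\calR$ be the list of the numbers $r_i\leftarrow\tilde r_i+4j\eta$.
\item $r\leftarrow\find(H,\calR)$ and $\calS\leftarrow r+\psi(H)\,\calG$.
\item \textbf{For} each $s\in\calS$, starting with $s=r$: compute $\hH$ by $\iqr(H,(z-s)^k)$, and \textbf{if} $\psi(\hH)\le0.8\,\psi(H)$, output $\hH$ and halt.
\item Run $\iqr(H,(z-r_i)^k)$ for $i=1,\dots,k$, and output the matrix of least potential.
\end{enumerate}
\end{routine}

\begin{lemma}[Guarantees for $\Sh$]\label{lem:sh}
With probability at least $1-2\varphi$, the output $\hH$ is within $k\eps$ of a unitary conjugate of $H$, and one of the following holds:
\begin{enumerate}
\item[(a)] $\Sh$ halts in line 3 after $O(n^2k\log k)$ operations, and $\psi(\hH)\le\frac56\psi(H)$;
\item[(b)] $\Sh$ halts in line 4 after $O(n^2k^2)$ operations, and $\psi(\hH)\le\omega$.
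\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi=\psi(H)$, and let $\mu_1,\dots,\mu_k$ be the roots of $\chi$.

\medskip\noindent\emph{The shifts avoid the spectrum.}
Up to a rounding error of at most $\eta$, every shift used is one of the $k|\calG|$ points $\tilde r_i+\psi g+4j\eta$ with $g\in\calG$. For fixed $i$, $g$ and $\lambda\in\Spec H$, at most one value of $j$ puts this point at distance less than $2\eta$ from $\lambda$. So at most $nk|\calG|\le\varphi J$ values of $j$ are bad. With probability at least $1-2\varphi$, then, $\smalleig$ succeeds and all shifts are at distance at least $\eta$ from $\Spec H$. Assume this from now on.

After relabelling, $|r_i-\mu_i|\le\beta/2+4J\eta+\eta\le\beta$. Since $|\mu_i|\le1$ and $\psi\le1.01$, all shifts lie in $\disk(0,10)$. Thus Lemmas~\ref{lem:row}, \ref{lem:iqr} and \ref{lem:find} apply. The distance to a unitary conjugate and the operation counts follow, and (a) holds if line 3 accepts a shift. Suppose that it accepts none.

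\medskip\noindent\emph{Failure of the net bounds $\E|Z-r|^{-k}$.}
Every point of $\disk(r,6\psi)$ is within $0.045\psi+\eta\le\psi/20$ of $\calS$. We claim that for all $z\notin\calS$,
\begin{equation}\label{eq:pointwise}
|z-r|^{-k}\le(6\psi)^{-k}+(\psi/20)^k\sum_{s\in\calS}|z-s|^{-2k}.
\end{equation}
This is clear if $|z-r|\ge6\psi$. Otherwise the point $s\in\calS$ nearest to $z$ satisfies both $|z-s|\le|z-r|$ and $|z-s|\le\psi/20$, so its term alone suffices.

Each rejected shift $s$ gave $\psi(\hH)>\frac34\psi$, so $\E|Z-s|^{-2k}\le K^2(\frac34\psi)^{-2k}$ by \eqref{eq:drop}. Take expectations in \eqref{eq:pointwise}. Since $|\calS|\le2^{16}$ and $k\ge64$,
\begin{equation}\label{eq:upper}
\E|Z-r|^{-k}\le\big(1+K^2|\calS|(8/15)^k\big)(6\psi)^{-k}\le(1+K^2)(6\psi)^{-k}.
\end{equation}

\medskip\noindent\emph{Hence the mass sits next to the Ritz values.}
We claim that
\begin{equation}\label{eq:mass}
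\P[\dist(Z,\calR)\le2\beta]>1/4 .
\end{equation}
Lemmas~\ref{lem:pot} and \ref{lem:calc} with \eqref{eq:psi} give $\E|\chi(Z)|^2\le K^2\psi^{2k}$. By Markov's inequality, $|\chi(Z)|\le2K\psi^k$ with probability at least $3/4$. When $\dist(Z,\calR)>2\beta$ we have $|Z-r_i|\le2|Z-\mu_i|$ for every $i$, so $p(z)=\prod_i(z-r_i)$ satisfies $|p(Z)|\le2^k|\chi(Z)|$. If \eqref{eq:mass} were false, we would therefore have $|p(Z)|\le2K(2\psi)^k$ with probability at least $1/2$. Lemma~\ref{lem:find} and \eqref{eq:K} would then give
\[
\E|Z-r|^{-k}\ge\frac{1}{4K^{4\log k+1}(2\psi)^k}\ge\frac{K^4}{4}(6\psi)^{-k}\ge4K^2(6\psi)^{-k},
\]
which contradicts \eqref{eq:upper}.

\medskip\noindent\emph{Line 4 decouples.}
By \eqref{eq:mass}, some $r_i$ has $\P[|Z-r_i|\le2\beta]\ge1/(4k)$, so $\E|Z-r_i|^{-2k}\ge(2\beta)^{-2k}/(4k)$. By \eqref{eq:drop} and \eqref{eq:K}, the shift $(z-r_i)^k$ yields
\[
\psi(\hH)^{2k}\le4kK^2(2\beta)^{2k}\le3^k(2\beta)^{2k}\le\omega^{2k}.
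\]
This proves (b).
\end{proof}

\section{Analysis of $\shqr$}\label{sec:full}

\subsection{Preservation of $\kappa_V$}

In this section $H$ is again the input matrix. The algorithm keeps a list of blocks, initially just $H$, and changes it by \emph{moves} of two kinds:
\begin{itemize}
\item replace a block by a matrix within distance $c$ of a unitary conjugate of it, at \emph{cost} $c$;
\item set a subdiagonal entry of a Hessenberg block to zero and keep the two resulting diagonal blocks, at a cost equal to the modulus of that entry.
\end{itemize}

\begin{lemma}\label{lem:deflate}
After moves of total cost at most $4n\omega$, the eigenvalues of the blocks are together the eigenvalues of a matrix $H'$ with $\|H-H'\|\le\delta\|H\|$. Moreover, every block $M$ has $\|M\|\le1$ and $\kappa_V(M)\le B$.
\end{lemma}

\begin{proof}
By induction on the moves, the blocks are the diagonal blocks of a block upper triangular matrix $A$ that is unitarily similar to some $H'=H+E$, with $\|E\|$ at most the total cost. For the inductive step, extend the unitary of a move by the identity and conjugate all of $A$. Since $\Gamma\le\|H\|\le1/2$,
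\[
\|E\|\le4n\omega\le\frac{\delta\Gamma}{2\sqrt n\,B}\le\delta\|H\|\qquad\text{and}\qquad\|A\|\le1 .
\]

Write $H=VDV^{-1}$ with $\|V\|\|V^{-1}\|\le B/2$. Then $V^{-1}H'V=D+F$ with $\|F\|\le\Gamma/(4\sqrt n)$. The disks $\disk(\lambda_i,\|F\|)$ are disjoint, so by the Bauer--Fike theorem and continuity each contains exactly one eigenvalue $\lambda_i'$ of $D+F$. Write a corresponding eigenvector as $ae_i+y_i$, where $e_i$ is the $i$th coordinate vector and $y_i\perp e_i$. As $\lambda_i'$ is at least $\Gamma$ away from the other $\lambda_j$, the coordinates $j\ne i$ of the eigenvector equation give
\[
\Gamma\|y_i\|\le\|F\|(|a|+\|y_i\|).
\]
So we may take $a=1$, and then $\|y_i\|\le1/(3\sqrt n)$. Thus $D+F$ is diagonalized by a matrix $I+Y$ with $\|Y\|\le1/3$, whose condition number is at most $2$. Hence $A$ has distinct eigenvalues and an eigenvector matrix $X$ with $\|X\|\|X^{-1}\|\le B$.

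Since the eigenvalues are distinct, an eigenvector of $A$ whose eigenvalue belongs to one block vanishes on all later blocks. After permuting its columns, $X$ is therefore block upper triangular. Its diagonal blocks diagonalize those of $A$, and their inverses are the diagonal blocks of $X^{-1}$. So $\kappa_V(M)\le\|X\|\|X^{-1}\|\le B$ for every block $M$.
\end{proof}

\subsection{The Full Algorithm}

\begin{routine}{\shqr}
\textbf{Input:} Hessenberg $H$, which is the initial block.\\
\textbf{Output:} A list of $n$ complex numbers.
\begin{enumerate}
\item \textbf{While} some block $M$ has size greater than $k$:
\begin{enumerate}
\item \textbf{While} $\psi(M)>\omega$: $M\leftarrow\Sh(M)$.
\item Split $M$ by zeroing the smallest of its last $k$ subdiagonal entries.
\end{enumerate}
\item Output $\smalleig(M,\beta,\varphi)$ for every block $M$.
\end{enumerate}
\end{routine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
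As long as the total cost is at most $4n\omega$, Lemma~\ref{lem:deflate} shows that Lemma~\ref{lem:sh} applies to the next call of $\Sh$. Suppose each call meets its guarantee. A run of line 1(a) starts with $\psi(M)\le2$, so it makes at most $N$ calls, and only the last of them can reach line 4 of $\Sh$. As moves, these calls cost at most $kN\eps\le\omega$. The split in line 1(b) costs at most $2\omega$ by \eqref{eq:psi}, and there are at most $n-1$ splits.

A successful call to $\smalleig$ in line 2 amounts to a move of cost at most $\beta$: conjugate the block to triangular form and replace its diagonal by the output. The total cost thus never exceeds $3(n-1)\omega+n\beta\le4n\omega$. By Lemma~\ref{lem:deflate}, the output is the spectrum of a matrix $H'$ with $\|H-H'\|\le\delta\|H\|$.

Each call uses fresh randomness, so the probability that some call fails is at most $2\varphi nN+\varphi n\le\phi$. Each split is preceded by $O(Nn^2k\log k+n^2k^2)$ operations, and $N=O(L)$. There are at most $nN+n$ calls to $\smalleig$, with tolerance $\varphi=\Omega(\phi/(nL))$. Their accuracy parameter is at least $\omega/8$, which is $\Omega(\delta\Gamma/(n^{3/2}B))$ in the original scale. The precision was bounded after \eqref{eq:prec}.
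\end{proof}

\section{Logarithmic Precision without Ritz Values}\label{sec:grid}

This section uses only Lemmas~\ref{lem:step}, \ref{lem:row} and \ref{lem:deflate}. The idea is that each QR step concentrates the spectral measure near its shift, so the previous shift can take over the role of the Ritz value $r$. Put
\[
d=\lceil2\log(2^{10}B^2)\rceil,\qquad N'=\lceil\log(B/\omega)\rceil,\qquad\xi=BdN'\eps .
\]
In place of \eqref{eq:prec} we assume only
\begin{equation}\label{eq:prec2}
d\xi\le2^{-11}\omega/B,
\end{equation}
which takes $O(L)$ bits.

\begin{routine}{\grid}
\textbf{Input:} Hessenberg $H$ of size $m\ge2$, with $\|H\|\le1$ and $\kappa_V(H)\le B$.\\
\textbf{Output:} A Hessenberg matrix $M$.
\begin{enumerate}
\item $M\leftarrow H$, $s\leftarrow0$, $\rho\leftarrow1$.
\item \textbf{Repeat} $N'$ times:
\begin{enumerate}
\item For each $s'\in s+\rho\,\calG$, run the trial $(\widehat M,t)\leftarrow\iqr(M,(z-s')^d)$.
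\item Replace $(M,s)$ by the pair $(\widehat M,s')$ with the least $t$, and set $\rho\leftarrow\rho/2$.
\end{enumerate}
\end{enumerate}
\end{routine}

\begin{lemma}[Guarantees for $\grid$]\label{lem:grid}
Assume \eqref{eq:prec2}. The output $M$ is within $\omega$ of a unitary conjugate of $H$, and $|M_{m,m-1}|\le2\omega$.
\end{lemma}

\begin{proof}
Fix $H=VDV^{-1}$ with $\|V\|\|V^{-1}\|\le B$. The steps retained so far, followed by any one trial, form a sequence of at most $dN'$ QR steps from $H$. We apply Lemma~\ref{lem:row} to these sequences. Let $v$ be the vector $v_\ell$ at the end of the retained steps, and let $x=v^*V/\|v^*V\|$. We prove by induction on the rounds that
\begin{equation}\label{eq:inv}
\|x(D-s)\|\le\rho .
\end{equation}
This holds initially. Assume it at the start of a round, and note that $\rho\ge\omega/B$, so $d\xi\le2^{-11}\rho$. All trial shifts lie in $\disk(0,10)$, because $s=0$ in the first round, and later $\rho\le1/2$ and $|s|\le1+\rho$ by \eqref{eq:inv}.

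Renumber the steps of the trial with shift $s'$ as $1,\dots,d$, with $v_0=v$. Put
\[
x_\ell=\frac{v_\ell^*V}{\|v_\ell^*V\|},\qquad\sigma_\ell=t_\ell\,\frac{\|v_{\ell-1}^*V\|}{\|v_\ell^*V\|}.
\]
Then $|\sigma_1\cdots\sigma_d|$ is within a factor $2B$ of $t$, and Lemma~\ref{lem:row} gives
\begin{equation}\label{eq:diag}
\|x_\ell(D-s')-\sigma_\ell x_{\ell-1}\|\le\xi .
\end{equation}

\medskip\noindent\emph{In every trial the $|\sigma_\ell|$ nearly decrease.}
Since $D$ is diagonal and the $x_\ell$ are unit vectors, \eqref{eq:diag} gives
\begin{equation}\label{eq:mono}
|\sigma_{\ell+1}|\le|x_{\ell+1}(D-s')x_\ell^*|+\xi\le\|x_\ell(D-s')\|+\xi\le|\sigma_\ell|+2\xi .
\end{equation}
Consequently
\begin{equation}\label{eq:res}
\|x_d(D-s')\|\le|\sigma_d|+\xi\le\min_\ell|\sigma_\ell|+2d\xi\le|\sigma_1\cdots\sigma_d|^{1/d}+2d\xi .
\end{equation}

\medskip\noindent\emph{Some trial has a small product.}
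By \eqref{eq:inv} and Markov's inequality, the coordinates of $x$ whose eigenvalues lie in $\disk(s,2\rho)$ have squared norm at least $3/4$. The disks $\disk(s',\rho/8)$ around the trial shifts cover $\disk(s,2\rho)$, even after rounding. For a given trial, let $a_\ell$ be the norm of the part of $x_\ell$ whose eigenvalues lie in $\disk(s',\rho/8)$. Since $|\calG|<\frac34\cdot2^{16}$, some trial has $a_0\ge2^{-8}$. Fix such a trial. Restricting \eqref{eq:diag} to these coordinates gives
\[
(\rho/8)\,a_\ell\ge|\sigma_\ell|a_{\ell-1}-\xi .
\]
Let $q\in\{0,\dots,d\}$ be maximal such that $|\sigma_\ell|>\rho/4$ for all $1\le\ell\le q$. For these $\ell$ we have by induction $\xi\le|\sigma_\ell|a_{\ell-1}/2$, and so
\[
a_\ell\ge(4|\sigma_\ell|/\rho)\,a_{\ell-1}\ge2^{-8}.
\]
As $a_q\le1$, it follows that $|\sigma_1\cdots\sigma_q|\le2^8(\rho/4)^q$. By \eqref{eq:mono}, each remaining $|\sigma_\ell|$ is at most $\rho/4+2d\xi$. Hence $|\sigma_1\cdots\sigma_d|\le2^8(\rho/4+2d\xi)^d$.

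\medskip\noindent\emph{The chosen trial halves the residual.}
The trial with the least $t$ has a product at most $(2B)^2$ times this one. Since $2^{10}B^2\le(3/2)^d$, inequality \eqref{eq:res} gives for that trial
\[
\|x_d(D-s')\|\le\tfrac32(\rho/4+2d\xi)+2d\xi\le\rho/2 .
\]
This proves \eqref{eq:inv}.

At the end $\rho\le\omega/B$, and $M$ is within $dN'\eps\le\omega$ of a conjugate $U^*HU$ with $Ue=v$. Therefore
\[
|M_{m,m-1}|\le\|e^*(M-s)\|\le\|v^*(H-s)\|+\omega\le B\|x(D-s)\|+\omega\le2\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
While a block of size at least $2$ remains, apply $\grid$ to it and zero the last subdiagonal entry. Then output the $n$ blocks of size $1$. By Lemma~\ref{lem:grid}, each of the $n-1$ stages consists of moves of cost at most $3\omega$. Lemma~\ref{lem:deflate} thus supplies both the hypotheses for the next call of $\grid$ and the final error bound. Each stage takes $O(N'dn^2)=O(n^2L\log B)$ operations.
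\end{proof}

\appendix
\section{The Deferred Proof from Section~\ref{sec:iqr}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We use the following bound \cite[Lemmas~19.7--19.8]{Hig}; complex arithmetic changes only its constant \cite[Section~3.6]{Hig}. Let $G$ be the exact Givens rotation that annihilates the second entry of a stored pair, with $G=I$ for the zero pair. Applying the computed rotation, or its adjoint, to a pair $y$ differs from applying the exact one by $O(\mach\|y\|)$.

Hence rotating two rows or two columns of a matrix $X$ commits an error of Frobenius norm $O(\mach\|X\|_F)$. This includes storing the annihilated entry as an exact zero. Structural zeros are never touched, so $R$ is exactly triangular and $\hH$ is exactly Hessenberg.

There are fewer than $2n$ rotations and $n\mach$ is small, so all intermediate matrices have Frobenius norm $O(\sqrt n)$. Each rotation, and each of the two diagonal shifts, therefore commits an error $O(\sqrt n\,\mach)$. Let $Q^*$ be the product of the exact rotations applied on the left. Exact rotations preserve the norms of earlier errors, so
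\[
R=Q^*(H-s)+O(n^{3/2}\mach)\qquad\text{and}\qquad\hH=RQ+s+O(n^{3/2}\mach).
\]
Both assertions follow when the constant $C$ in $\eps=Cn^{3/2}\mach$ is large enough.
\end{proof}

\end{document}
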